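\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Searched Subspace Can Confirm Any Concept\\ in Wide, Smoothed, High-Gain Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace patching is used to show that a network computes with a concept and does not merely encode it. With nonlinear alignment maps this test is known to be vacuous, and the restriction to linear subspaces is supposed to give it content. We prove that in a broad class of wide networks the linear test is also vacuous, once the subspace may be searched for.

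We consider smooth fixed-depth networks, including transformers, with bounded operator norms and bounded logits on a compact prompt set. We assume that the last MLP's weights contain an independent Gaussian component of any fixed size, that its input separates prompts and responds to a constant fraction of the directions at the patched site, and that the readout gain diverges sublinearly in the width, as under standard initialization. As the width grows, any $k$ linearly decodable variables can then be given any continuous causal effect by patching $k$ orthonormal directions, on all but an arbitrarily small fraction of prompts. If the site itself follows a smoothed MLP whose input separates prompts, one direction per variable approximately realizes every interchange table, even when the network cannot solve the task. A network of this kind that performs in-context ridge regression confirms both a concept-inference explanation and a kernel-smoothing explanation at the same bottleneck, with complement and random-subspace controls. These results are asymptotic. For a linearly encoded concept and query and a purely Gaussian last layer, polynomial width suffices. We also give a condition under which a patch is determined by the concept it reads.
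\end{abstract}

\section{Introduction}

In-context learning (ICL) lets a pretrained model solve a task that is specified only by examples. A leading explanation is that the model condenses the examples into a few concept coordinates and applies them to the query. Tang, Jiang, Karray and Hu \cite{tang} formalize this explanation and propose a causal test. Copying a low-dimensional activation subspace from a clean run into a corrupted run should restore the answer. Copying its complement, or an unrelated subspace of the same rank, should not. Copying it from another task should switch the task. They observe this pattern in large language models.

The argument needs the test to fail for a wrong explanation. Makelov et al.\ \cite{makelov} exhibit misleading subspaces in particular models, which is why Tang et al.\ add controls. Sutter et al.\ \cite{sutter} prove that, under mild conditions, any network can be aligned with any algorithm if the alignment map may be arbitrarily nonlinear. Neither result settles the case used in practice: \emph{what does the existence of a low-dimensional linear subspace that passes the test, on unseen prompts and with controls, say about the network?}

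For a broad class of wide networks, we show that it says nothing beyond linear decodability. The relevant parameter is the \emph{gain} $\Gamma$, the scale of the logit that a normalized final state would produce if it were aligned with the readout. Standard initialization at width $D$ has $\Gamma=\sqrt D$, while the logits are of order one. When $\Gamma$ is large, a vanishingly small patch can take control of a vanishing fraction of the last layer's neurons and make them compute any prescribed function. The rest of the network receives the patch as harmless noise. The learned weights may be arbitrary, subject to the regularity and non-collapse conditions of Section~\ref{sec:setup}, provided that the last MLP carries a small independent Gaussian component.

Our contributions are as follows. First, under these conditions every linearly decodable variable can be given every continuous causal role, by directions that can be fixed before any kernel-regime training (Theorem~\ref{thm:main}). Second, with one more smoothed MLP before the site, a single direction per variable realizes arbitrary interchange tables, including interventions from several sources (Theorem~\ref{thm:vacuous}). For a single site, this is a counterpart of the theorem of Sutter et al.\ with orthogonal projections in place of arbitrary bijections. Third, requiring the subspace to lie within a fixed small angle of a data-derived one does not help, as long as the patched states also satisfy our conditions (Theorem~\ref{thm:tilt}). A tolerance below $1/\Gamma$ does identify the patch (Proposition~\ref{prop:ident}).

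These are existence theorems about subspaces chosen with access to the downstream weights. They do not refute the measurements of Tang et al., who compute their subspace from a cross-covariance. They show that, in our setting, the evidence has to come from that rule for choosing the subspace. Low rank and the two controls cannot supply it.

\section{Related Work}

\paragraph{In-context learning.}
Transformers can implement ridge regression in context \cite{akyurek}. Task vectors and function vectors suggest that demonstrations act through a compact state \cite{hendel,todd}, and recent studies support this view by patching low-dimensional subspaces \cite{tang,xu}. The theorems in \cite{tang} concern a ridge proxy and leave mediation inside the network as a hypothesis. We study the test of that hypothesis.

\paragraph{Concept learning.}
A probe may decode a variable that the network does not use. This concern motivates control tasks \cite{hewitt} and interventions, and probing and patching can disagree sharply in ICL \cite{cheng}. Cross-covariance and mean-difference directions are standard tools for erasing and steering concepts \cite{belrose,marks}. Proposition~\ref{prop:ident} is an elementary uniqueness statement for interventions of this kind.

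\paragraph{Activation patching.}
Interchange interventions are the basis of causal abstraction \cite{geiger21}. Distributed alignment search optimizes an orthogonal subspace for interchange accuracy \cite{geiger24}. Experiments show some success for this search on very wide random networks and on arbitrary label maps \cite{geiger24,arora}, and small networks can admit several explanations \cite{meloux}. The closest works are \cite{makelov} and \cite{sutter}. From \cite{makelov} we take the idea of adding a direction that reads a variable to a different direction that writes to the output; see \cite{wu} for a response to that paper. The theorem in \cite{sutter} uses unrestricted nonlinear maps and an injectivity assumption, of which we use a quantitative form. Selecting random neurons to imitate a target network is familiar from pruning \cite{malach}. Controlling a random network through input or bias shifts appears in \cite{englert,williams}.

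Overall, earlier work gives misleading examples for linear maps and a general impossibility theorem for nonlinear maps. To our knowledge, there was no general impossibility theorem for linear maps.

\section{Subspace Patching in Wide Networks}

\subsection{Problem Formalization}\label{sec:setup}

Prompts $x$ have law $\mu$ on a fixed compact subset $\X$ of a Euclidean space. All limits are taken as the width $D\to\infty$. We divide activations by $\sqrt D$, so that their Euclidean norms $|\cdot|$ are of order one. Fix a constant $C_0$ and a non-affine activation $\phi\in C^2(\R)$ with $\phi'$ and $\phi''$ bounded, such as GELU, SiLU or $\tanh$. In our units a layer of neurons is the coordinatewise map $\sigma(z)=\phi(\sqrt D z)/\sqrt D$.

\begin{definition}[Regular network]
A regular network is a list of at most $C_0$ vectors, called nodes, each of dimension at most $C_0D$. The first node is the prompt. Every other node is obtained from a concatenation of earlier nodes by one of the following:
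\begin{itemize}
\item[(L)] an affine map whose operator norm and bias norm are at most $C_0$;
\item[(N)] the map $\sigma$;
\item[(S)] a $C^2$ map whose value and first two derivatives are bounded in operator norm on each ball, uniformly in $D$.
\end{itemize}
Two nodes in $\R^D$ are distinguished, the \emph{site} $h$ and the \emph{final state} $y$. The output is
\begin{equation}
f(x)=\Gamma\,\nu(y)\,W_Uy\in\R^K .
\end{equation}
Here $K$ is fixed, the singular values of $W_U$ lie in $[1/C_0,C_0]$, and either $\nu\equiv1$ or $\nu(y)=(|y|^2+\varepsilon_0)^{-1/2}$ for a fixed $\varepsilon_0>0$.
\end{definition}

Type (S) includes regularized RMSNorm and LayerNorm. It also includes softmax attention whose scores are inner products of the rescaled queries and keys. Transformers with this attention scaling, ungated MLPs, bounded operator norms, and fixed numbers of layers, heads and tokens are therefore regular.

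Let $\theta_0$ collect the affine maps and $W_U$. Let $\Theta_R$ be the set of parameters $\theta$ in which every matrix and bias differs from its value in $\theta_0$ by at most $R/\Gamma$ in operator norm. Quantities without a subscript refer to $\theta_0$. The set $\Theta_R$ models kernel-regime training \cite{chizat}. Indeed, gradient flow with rate $\Gamma^{-2}$ on a nonnegative loss with initial value $L_0$ moves the parameters by at most $\sqrt{tL_0}/\Gamma$ in time $t$, by the energy identity and Cauchy--Schwarz.

Write $F_\theta(g;x)$ for the output on prompt $x$ when the site is overwritten by $g$. Given orthonormal columns $U=[u_1,\dots,u_k]$, a base prompt $x$ and source prompts $x_1,\dots,x_k$, the patched output is
\begin{equation}
T^\theta_U(x;x_1,\dots,x_k)=F_\theta\Big(h_\theta(x)+\sum_{i=1}^k u_i\ip{u_i}{h_\theta(x_i)-h_\theta(x)};\,x\Big).
\end{equation}
Taking $x_i=x$ leaves direction $i$ unpatched. Taking every source equal to $x'$ gives the usual patch with projector $P=UU^\top$, which we write as $T_P^\theta(x,x')$.

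\begin{definition}[Smoothed MLP]
A smoothed MLP computes $z_0+O\sigma(Wv+b)$ from earlier nodes $z_0,v\in\R^D$. It has $m\in[D/C_0,C_0D]$ neurons and weights
\[
(W,b,O)=(\bar W,\bar b,\bar O)+\eta\,(G,g,G').
\]
The means are arbitrary with norms at most $C_0$, and $\eta>0$ is fixed. The entries of $G,g,G'$ are i.i.d.\ $\mathcal N(0,1/D)$, are independent of all other parameters, and are not used to compute $z_0$ or $v$. The input $v$ \emph{separates prompts} if $|v(x)-v(x')|\ge\omega(|x-x'|)-o(1)$ uniformly, for a fixed increasing function $\omega$ that is positive on $(0,\infty)$.
\end{definition}

Zero means give Gaussian initialization. Arbitrary means and small $\eta$ give a smoothed analysis \cite{spielman} of an arbitrary trained layer. When an assumption below involves random weights, we require it with probability tending to one.

\begin{assumption}[High gain and no collapse]\label{ass:main}
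The network is regular, and:
\begin{itemize}
\item[(a)] $\Gamma\to\infty$, $\Gamma=o(D)$, and $f(x)$ is bounded in probability for $x\sim\mu$;
\item[(b)] $y$ is the output of a smoothed MLP that comes after the site;
\item[(c)] the input $v$ of this MLP separates prompts, and $J(x)=\partial v/\partial h$ satisfies $\|J(x)\|_F^2\ge D/C_0$ on $\X$.
\end{itemize}
\end{assumption}

Any fixed number of layers may lie between the site and the last MLP. Condition (c) holds, for example, if the site keeps a well-conditioned linear copy of the prompt and feeds the last MLP through RMSNorm. Some results also use the following.

\begin{assumption}[Smoothed features]\label{ass:front}
The site is the output of another smoothed MLP whose input separates prompts.
\end{assumption}

A continuous function $c:\X\to\R$ is \emph{linearly decodable} if, for every $\varepsilon>0$, there are vectors $a$, depending on the network and bounded uniformly in $D$, with $\Pr(|\ip{a}{h(x)}-c(x)|>\varepsilon)\le\varepsilon$ for large $D$.

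\subsection{Theoretical Analysis}

\begin{theorem}[A decodable variable can be given any causal role]\label{thm:main}
Suppose Assumption~\ref{ass:main} holds. Let $c_1,\dots,c_k$ be linearly decodable, let $\Psi:\X\times\R^k\to\R^K$ be continuous with $\Psi(x,0)=0$, and let $R,\varepsilon>0$. With probability tending to one, there are orthonormal directions $U=[u_1,\dots,u_k]$ and a set $\X_0$ with $\mu(\X_0)\ge1-\varepsilon$ such that
\begin{equation}
\Big|T_U^\theta(x;x_1,\dots,x_k)-f_\theta(x)-\Psi\big(x,(c_i(x_i)-c_i(x))_{i\le k}\big)\Big|\le\varepsilon
\end{equation}
for all $x,x_1,\dots,x_k\in\X_0$ and all $\theta\in\Theta_R$.
\end{theorem}

A causal hypothesis specifies the output $H(x,c')$ that should result when the variables $c=(c_1,\dots,c_k)$ are set to $c'$. Taking $\Psi(x,t)=H(x,c(x)+t)-H(x,c(x))$ confirms every continuous hypothesis that agrees with the network's unpatched outputs. The guarantee is over the population, so held-out prompts do not expose it. The same directions work throughout $\Theta_R$, so they can be chosen before the network sees its training data.

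The next theorem drops both decodability and agreement with the network. For nonempty $I\subseteq\{1,\dots,k\}$, write $T^\theta_{U,I}(x;x_I)$ for the output when only the directions in $I$ are patched.

\begin{theorem}[One direction per variable realizes every table]\label{thm:vacuous}
Under Assumptions~\ref{ass:main} and~\ref{ass:front}, every continuous function of the prompt is linearly decodable. Moreover, let $E_I:\X\times\X^I\to\R^K$ be any measurable functions, one for each nonempty $I$, and let $R,\varepsilon>0$. With probability tending to one there are orthonormal $u_1,\dots,u_k$ such that, for every $I$ and independent prompts from $\mu$,
\begin{equation}
\Pr\Big(x_i\ne x\text{ for all }i\in I,\ \ \sup_{\theta\in\Theta_R}\big|T^\theta_{U,I}(x;x_I)-f_\theta(x)-E_I(x,x_I)\big|>\varepsilon\Big)\le\varepsilon .
\end{equation}
In particular, if $\mu$ has no atoms, any measurable assignment of target labels to these interventions is met with top-one accuracy at least $1-\varepsilon$.
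\end{theorem}

Thus an untrained network can attain nearly perfect interchange accuracy for any algorithm whose intervened variables are all assigned to this site. One direction suffices for a variable of any dimension.

The directions constructed for these theorems carry little activation variance. One might hope to exclude them by demanding large explained variance, or closeness to the cross-covariance subspace of \cite{tang}. This does not work either.

\begin{theorem}[Tilting a given subspace]\label{thm:tilt}
Let $U_0\in\R^{D\times k}$ have orthonormal columns and be independent of the noise in the last MLP. Put $P_0=U_0U_0^\top$ and $t(x,x')=U_0^\top(h(x')-h(x))$ for independent $x,x'\sim\mu$, and fix a cube containing all values of $t$. Suppose Assumption~\ref{ass:main} holds for the network with prompt $(x,t)$, where $t$ ranges over the cube, site $h(x)+U_0t$, and prompt law that of $(x,t(x,x'))$. Then, for every $\Psi$ as in Theorem~\ref{thm:main} and every $\varepsilon>0$, with probability tending to one there is a rank-$k$ orthogonal projector $P$ such that $\|P-P_0\|_{\mathrm{op}}\le\Gamma^{-1/2}$ and
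\begin{equation}
\Pr\big(|T_P(x,x')-T_{P_0}(x,x')-\Psi(x,t(x,x'))|>\varepsilon\big)\le\varepsilon .
\end{equation}
\end{theorem}

\begin{remark}[The gain must diverge]
In a regular network, $|T_P(x,x')-f(x)|\le C\Gamma|x-x'|$ for every orthogonal projector, by Lemma~\ref{lem:stable}. If $\Gamma$ stays bounded, Theorem~\ref{thm:main} therefore fails for any variable that is not almost surely constant and any sufficiently steep $\Psi$. Bounded gain is the maximal-update scaling \cite{yang}, to which our impossibility results do not apply.
\end{remark}

\subsection{Consequences for Concept-Subspace ICL}

In the model of \cite{tang}, a prompt contains $M$ demonstrations with concept coordinates $Z\in\R^{M\times r}$ and labels $Y\in\R^M$, and a query with concept coordinates $z_\star$. We restrict clean and corrupted prompts to a compact set and let $\mu$ be a mixture of the two. For $\lambda>0$, the concept-space ridge prediction has two expressions:
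\[
\ip{\hat\beta}{z_\star}=\ip{\alpha}{Y},\qquad
\hat\beta=(Z^\top Z+M\lambda I)^{-1}Z^\top Y,\qquad
\alpha=Z(Z^\top Z+M\lambda I)^{-1}z_\star .
\]
The first infers a concept and applies it to the query. The second is a kernel smoother, which weights the labels and never forms a concept. Below, primes refer to the source prompt $x'$.

\paragraph{(i) Rival explanations pass the same controls.}
\begin{corollary}\label{cor:icl}
Suppose Assumptions~\ref{ass:main} and~\ref{ass:front} hold with $K=1$, and the output depends on the prompt only through the site. Let $R,\varepsilon>0$. With probability tending to one there are orthogonal projectors $P$ of rank $r$ and $Q$ of rank $M$, and a set $\X_0$ of measure at least $1-\varepsilon$, with the following property. If $\theta\in\Theta_R$ and $f_\theta$ is within $\varepsilon$ of the ridge prediction at $x,x'\in\X_0$, then, up to errors of $2\varepsilon$,
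\begin{align}
T^\theta_P(x,x')&=\ip{\hat\beta'}{z_\star}, & T^\theta_{I-P}(x,x')&=\ip{\hat\beta}{z_\star'},\\
T^\theta_Q(x,x')&=\ip{\alpha'}{Y}, & T^\theta_{I-Q}(x,x')&=\ip{\alpha}{Y'}.
\end{align}
The effect of patching a uniformly random subspace of fixed rank tends to zero in probability.
\end{corollary}

For prompts that share a query, $P$ gives full recovery, its complement gives none, and swaps transfer the task. The projector $Q$ supports the kernel explanation equally well, at the same site.

\paragraph{(ii) Polynomial width for the concept hypothesis.}
Our general proofs give no useful width bound. The concept hypothesis is bilinear, and for a Gaussian last layer it can be realized at polynomial width. Neither compactness nor separation of prompts is needed.

\begin{proposition}\label{prop:poly}
Let $h(x)$ and $w_0$ be deterministic unit vectors in $\R^D$, and let
\[
F(g)=\sqrt D\,\ip{w_0}{g}+\frac1{\sqrt D}\sum_{j=1}^D o_j\,\phi(\ip{w_j}{g}),
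\]
with independent $o_j\sim\mathcal N(0,1)$ and $w_j\sim\mathcal N(0,I_D)$. Assume $\E\phi''(\xi)\ne0$ for $\xi\sim\mathcal N(0,1)$. Suppose $\hat\beta=A^\top h$ and $z_\star=H^\top h$ for deterministic $A,H\in\R^{D\times r}$ with operator norms at most $L$, where $L\ge1$. There is $C=C(\phi)$ such that, if $\varepsilon\in(0,1)$ and $D\ge(CrL/\varepsilon)^C$, some random rank-$r$ orthogonal projector $P$ satisfies
\[
\Pr\big(|T_P(x,x')-F(h(x))-\ip{\hat\beta'-\hat\beta}{z_\star}|>\varepsilon\big)\le\varepsilon
\qquad\text{for every pair }x,x'.
\]
\end{proposition}

\subsection{Identifiability of the Patch}

A patch can mislead because the variable it reads does not determine the direction it writes. For any measurable concept $c$, put $\bar h=\E[h\mid c]$ and define the conditional-mean patch
\[
T_c(x,x')=F\big(h(x)+\bar h(x')-\bar h(x);x\big).
\]
It depends only on the concept, the prompt law and the network.

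\begin{proposition}[A sufficient condition]\label{prop:ident}
For a regular network and an orthogonal projector $P$, let $\delta(P)^2$ be the total variance of $Ph-\bar h$. For independent $x,x'\sim\mu$,
\[
\big(\E|T_P(x,x')-T_c(x,x')|^2\big)^{1/2}\le C\,\Gamma\,\delta(P).
\]
If $Ph$ and $c$ determine each other, and the patched state has the same law as $h$, then $\delta(P)=0$.
\end{proposition}

All subspaces with $\delta(P)=o(1/\Gamma)$ therefore give the same table in the limit. When Theorem~\ref{thm:tilt} applies to one of them, it shows that a tolerance of order $\Gamma^{-1/2}$ does not.

\section{From the Theory to Mechanistic Tests}

\paragraph{How the false mediator works.}
Each patched direction has the form $u\approx b/|b|+|b|\,a$. The probe $a$ reads the variable $c$. The short vector $b$ is almost orthogonal to natural activations, so the patch adds approximately $(c(x')-c(x))\,b$ to the site. We build $b$ from the incoming weights of about $D/\Gamma$ neurons. The patch shifts their preactivations by order one, and together they form a two-layer approximation of $\Psi$. The remaining difficulty is the second-order response of the rest of the network, which has size $\Gamma|b|^2$. We make it small by using only neurons with unusually large outgoing weights, so that fewer are needed.

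\paragraph{What a test should report.}
At a bottleneck, the complement patch is the concept patch with base and source exchanged, so it is not an independent control. A random subspace is not a control for a search either. A searched subspace should be compared with the same search run on a fictitious hypothesis, as in \cite{hewitt,arora}, and with the conditional-mean patch. The latter writes only along cross-covariances between $h$ and functions of the concept. This supports fixing the subspace by a cross-covariance rule, as in \cite{tang}, and leaving it untuned afterward.

\section{Conclusion}

In wide, smoothed, high-gain networks without collapse, a searched linear subspace can give any decodable variable any continuous causal role. With a second smoothed layer, one direction per variable reproduces every interchange table at a site. Linearity and low rank therefore do not, by themselves, make causal abstraction informative. The general results are asymptotic, and we have not shown that gradient-based search finds these subspaces or that they exist in present language models. Bounded gain, gated MLPs and simultaneous interventions at several layers remain open.

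\appendix
\section{Additional Theory and Proofs}

\subsection{Auxiliary facts}

Constants $C$ do not depend on $D$. The symbols $O_P$ and $o_P$ refer to the joint randomness of the weights, any auxiliary variables, and the prompt. The Gaussian matrices in a smoothed MLP have bounded operator norm with probability tending to one, and these norms have bounded moments.

We use two standard facts. First, let $\xi$ be a centered Gaussian vector with covariance at most $s^2I/D$. Let $H$ be an independent matrix with at most $CD$ rows and bounded operator norm. The second and fourth moments of the coordinates give
\begin{equation}\label{eq:gauss}
|H\xi|=O_P(s),\qquad D^{1/4}\|H\xi\|_4=O_P(s),\qquad (H\xi)_i=O_P(s/\sqrt D).
\end{equation}
Second, if $\phi$ is continuous and not a polynomial, finite sums $\sum_q\gamma_q\phi(\ip{w_q}{\cdot}+b_q)$ are uniformly dense in the continuous functions on any compact subset of a Euclidean space \cite{leshno}. Our $\phi$ is not a polynomial, because it is Lipschitz and not affine.

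Write $J_z(x)$ for the Jacobian of a node $z$ with respect to the site, at $\theta_0$ and without patching.

\begin{lemma}[Stability]\label{lem:stable}
In a regular network, every node is bounded and Lipschitz in the prompt, the parameters and the overwritten site value, on bounded sets and uniformly in $D$. Also
\[
\|J_z(x)\|_{\mathrm{op}}\le C,\qquad \|J_z(x)-J_z(x')\|_F\le C\sqrt D\,|x-x'|.
\]
Suppose $|\xi|\le\tau\le1$, and $D^{1/4}\|J_p\xi\|_4\le\tau$ for the input $p$ of every type (N) step used to compute $z$. If $\theta$ is within $\rho\le1$ of $\theta_0$, adding $\xi$ to the site changes $z_\theta$ by $J_z\xi+e$, where $|e|\le C\tau(\tau+\sqrt\rho)$.
\end{lemma}

\begin{proof}
Induct over the nodes. Each step is bounded and Lipschitz on bounded sets. Its Jacobian is $C\sqrt D$-Lipschitz in Frobenius norm. For type (S) this follows from the operator-norm bound, and for type (N) from $\sigma'(p)=\operatorname{diag}\phi'(\sqrt Dp)$. The chain rule gives the first claims.

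For the last claim, let $p$ and $p'$ be the unpatched inputs of a step under $\theta_0$ and $\theta$, so $|p-p'|\le C\rho$. By induction the patched input is $p'+\zeta+e$, with $\zeta=J_p\xi$ and $|e|\le C\tau(\tau+\sqrt\rho)$. Removing $e$ costs $C|e|$. For types (L) and (S), Taylor's theorem bounds the remaining error by $C(\tau^2+\rho\tau)$. For type (N),
\[
|\sigma(p'+\zeta)-\sigma(p')-\sigma'(p')\zeta|\le C\sqrt D\,\|\zeta\|_4^2\le C\tau^2 .
\]
The vector $d=\phi'(\sqrt Dp')-\phi'(\sqrt Dp)$ has $\|d\|_\infty\le C$ and $|d|\le C\sqrt D\rho$. Hence $\|d\|_4\le CD^{1/4}\sqrt\rho$, and $|(\sigma'(p')-\sigma'(p))\zeta|\le\|d\|_4\|\zeta\|_4\le C\tau\sqrt\rho$.
\end{proof}

\begin{lemma}[Approximation uniformly in the width]\label{lem:approx}
Let $v$ be a node that separates prompts. Let $\mathcal S$ be a uniformly bounded, equicontinuous family of maps $\X\times[-T,T]^k\to\R^K$, and let $\varepsilon>0$. There is a constant $Q$ such that, for large $D$, every $\Phi\in\mathcal S$ is uniformly within $\varepsilon$ of a sum
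\[
\sum_{q=1}^Q\gamma_q\,\phi\big(\ip{w_q^*}{v(x)}+b_q^*+\ip{d_q}{t}\big)
\]
whose parameters all have norm at most $Q$.
\end{lemma}

\begin{proof}
It suffices to treat $K=1$. Choose $\delta$ so that members of $\mathcal S$ change by at most $\varepsilon/2$ when each argument moves by at most $\delta$. Let $V$ be the span of $v$ over a net of $\X$ so fine that $|v-P_Vv|\le\omega(\delta)/8$. Its dimension is bounded. Put $\iota(x,t)=(P_Vv(x),t)$ and $\delta'=\min\{\delta,\omega(\delta)/2\}$. For large $D$, separation shows that points whose images under $\iota$ are closer than $\delta'$ have $\Phi$-values within $\varepsilon/2$. With $L=2\sup_{\mathcal S}\|\Phi\|_\infty/\delta'$, define
\[
\tilde\Phi(u)=\min_{x,t}\big\{\Phi(x,t)+L|u-\iota(x,t)|\big\}.
\]
Then $|\tilde\Phi\circ\iota-\Phi|\le\varepsilon/2$. In orthonormal coordinates on $V$, the functions $\tilde\Phi$ are uniformly bounded and $L$-Lipschitz on a fixed ball of bounded dimension. They form a totally bounded family. Apply the approximation theorem to each member of a finite $\varepsilon/4$-net of it.
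\end{proof}

For a smoothed MLP, let $w_j^\top$ and $b_j$ be the $j$th rows of $\sqrt DW$ and $\sqrt Db$, and let $o_j\in\R^K$ be the $j$th column of $\sqrt DW_UO$. Bars denote their means. The preactivation of neuron $j$ is $\pi_j(x)=\ip{w_j}{v(x)}+b_j$. Similarly, put $\pi_q^*(x)=\ip{w_q^*}{v(x)}+b_q^*$.

\begin{lemma}[Matching neurons]\label{lem:match}
Fix $\delta>0$ and a bounded number of bounded triples $(w_q^*,b_q^*,o_q^*)$, independent of the noise of the MLP. There are a subspace $V$ of bounded dimension and a set $\mathcal G$ of at least $m/2$ neurons, both independent of that noise, and a constant $p>0$ with the following properties. Say that $j$ \emph{matches} $q$ if
\begin{equation}\label{eq:match}
|P_Vw_j-w_q^*|+|b_j-b_q^*|\le\delta\qquad\text{and}\qquad|o_j-o_q^*|\le1 .
\end{equation}
The neurons in $\mathcal G$ match $q$ independently, each with probability at least $p$. The vectors $g_j=P_V^\perp(w_j-\bar w_j)/\eta$ are i.i.d.\ $\mathcal N(0,P_V^\perp)$ and independent of all the variables in \eqref{eq:match}. Given those variables, any $j\in\mathcal G$ that meets the first condition satisfies $\E|\pi_j(x)-\pi_q^*(x)|\le C\delta$, with $C$ independent of $\delta$ and of the triples.
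\end{lemma}

\begin{proof}
Let $V$ be spanned by the $w_q^*$ and by $v$ over a net so fine that $|P_V^\perp v|\le\delta$. By the norm bounds on the means, the averages over $j$ of
\[
|P_V\bar w_j|^2,\qquad \bar b_j^2,\qquad |\bar o_j|^2,\qquad \E_x\ip{\bar w_j}{P_V^\perp v(x)}^2
\]
are at most $C\dim V$, $C$, $C$ and $C\delta^2$. Let $\mathcal G$ contain the neurons for which all four quantities are at most eight times these bounds. Markov's inequality gives $|\mathcal G|\ge m/2$.

For $j\in\mathcal G$, the vector $(P_Vw_j,b_j,o_j)$ is Gaussian in bounded dimension, with bounded mean and with covariance bounded above and below. This gives $p$. The independence claims follow from the orthogonal decomposition of a Gaussian vector. Finally,
\[
\pi_j-\pi_q^*=\ip{P_Vw_j-w_q^*}{v}+(b_j-b_q^*)+\ip{\bar w_j+\eta g_j}{P_V^\perp v},
\]
and each term has conditional mean absolute value at most $C\delta$.
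\end{proof}

\subsection{Steering with a small patch}

In the next lemma, $\mu$ may depend on $D$ and on all parameters other than the noise of the last MLP.

\begin{lemma}[Steering]\label{lem:steer}
Suppose Assumption~\ref{ass:main} holds. Let $\Psi$ be as in Theorem~\ref{thm:main}, and let $T,R,\varepsilon>0$. For every sufficiently large constant $\Omega$, with
\[
s=\Omega^{-1/4}\,\Gamma^{-1/2},
\]
there is a random matrix $B\in\R^{D\times k}$ such that, for large $D$:
\begin{itemize}
\item[(i)] $\|s^{-2}B^\top B-I\|_{\mathrm{op}}\le\varepsilon$ with probability at least $1-\varepsilon$;
\item[(ii)] $B^\top e=O_P(s/\sqrt D)$ for every bounded vector $e$ that is determined by prompts and by parameters other than the noise of the last MLP;
\item[(iii)] with probability at least $1-\varepsilon$,
\[
\sup_{\theta\in\Theta_R}\ \sup_{t\in[-T,T]^k}\big|F_\theta(h_\theta(x)+Bt;x)-f_\theta(x)-\Psi(x,t)\big|\le\varepsilon .
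\]
\end{itemize}
\end{lemma}

\begin{proof}
Condition on all parameters other than the noise of the last MLP. We choose a small accuracy $\varepsilon'$ first, then $\Omega$, and then let $D\to\infty$.

\emph{Step 1: the target as a two-layer network.}
Put $\nu_0(x)=(\E|y(x)|^2+\varepsilon_0)^{-1/2}$, with the expectation over the noise, or $\nu_0=1$ if there is no normalization. This function is Lipschitz and bounded above and below. The gradient of $|y(x)|^2$ with respect to the standardized noise entries has mean square at most $C/D$. The Gaussian Poincar\'e inequality gives $\nu(y(x))=\nu_0(x)+o_P(1)$.

By Lemma~\ref{lem:stable} and Assumption~\ref{ass:main}(c), there are finitely many fixed points $x^{(l)}$ and a fixed continuous partition of unity $(\chi_l)$ such that
\[
\kappa_l(x):=\frac1D\operatorname{tr}\big(J(x)J(x^{(l)})^\top\big)\ge\kappa_0:=\frac1{2C_0}\qquad\text{on the support of }\chi_l .
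\]
The $\kappa_l$ are bounded and Lipschitz. Hence the functions
\[
\Phi_l(x,u)=\frac{\chi_l(x)}{\nu_0(x)}\,\Psi\Big(x,\frac{u}{\max\{\kappa_l(x),\kappa_0\}}\Big)
\]
are bounded and equicontinuous on bounded sets, uniformly in $D$. They satisfy $\Phi_l(x,0)=0$ and $\sum_l\Phi_l(x,\kappa_l(x)t)=\Psi(x,t)/\nu_0(x)$. Applying Lemma~\ref{lem:approx} to each gives a bounded number of units $q$, with bounded parameters and indices $l(q)$, such that
\begin{equation}\label{eq:target}
\Big|\sum_q\gamma_q\Big[\phi\big(\pi_q^*(x)+\kappa_{l(q)}(x)\ip{d_q}{t}\big)-\phi(\pi_q^*(x))\Big]-\frac{\Psi(x,t)}{\nu_0(x)}\Big|\le\varepsilon'
\end{equation}
on $\X\times[-T,T]^k$. These units depend neither on $\Omega$ nor on the noise.

\emph{Step 2: the matrix $B$.}
Apply Lemma~\ref{lem:match} with $o_q^*=\Omega\gamma_q$ and $\delta=1/\Omega$. Put $n=\lfloor D/(\Gamma\Omega)\rfloor$, so that $n\to\infty$ and $n=o(D)$. Without looking at the noise, reserve disjoint pools of $\lceil2n/p\rceil$ neurons in $\mathcal G$, one for each unit, and call their union $\mathcal P$. With probability tending to one, every pool $q$ contains $n$ neurons that match $q$. Let $S_q$ consist of the first $n$ of them, and take $S_q$ empty if there are fewer. Let $N\in\R^{D\times k}$ have fresh i.i.d.\ $\mathcal N(0,1/D)$ entries, and define
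\[
B_0=\frac1{\eta D}\sum_q\sum_{j\in S_q}J(x^{(l(q))})^\top g_j\,d_q^\top,\qquad B=B_0+sN .
\]
Given the variables in \eqref{eq:match}, each column of $B_0$ is centered Gaussian with covariance at most
\[
\frac{Cn}{D^2}\,I\preceq\frac{C\Omega^{-1/2}s^2}{D}\,I,
\]
where $C$ does not depend on $\Omega$. Since $N^\top N\to I$ in probability, (i) holds for large $\Omega$. Each column of $B$ is conditionally centered Gaussian with covariance at most $Cs^2I/D$, which gives (ii).

\emph{Step 3: the rest of the network barely responds.}
Write $y=y_1+O_{\mathcal P}\sigma(W_{\mathcal P}v+b_{\mathcal P})$, separating the reserved neurons. The maps that compute $y_1$ and $v$ are regular and independent of $B$. By \eqref{eq:gauss}, Lemma~\ref{lem:stable} applies to them with $\xi=Bt$, $\tau=O_P(s)$ and $\rho=R/\Gamma$, uniformly in $t$ and $\theta$, with constants independent of $\Omega$. Also $W_UJ_{y_1}B=O_P(s/\sqrt D)$. Writing $\Delta$ for the change caused by the patch under $\theta$, we obtain
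\begin{align}
\Gamma|W_U^\theta\Delta y_1|&=O_P\Big(\frac{\Gamma s}{\sqrt D}+\Gamma\rho s+\Gamma s(s+\sqrt\rho)\Big)=o_P(1)+O_P(\Omega^{-1/4}),\label{eq:rest}\\
\Delta v&=J(x)Bt+O_P(1/\Gamma).\label{eq:dv}
\end{align}
The first line uses $\Gamma=o(D)$.

\emph{Step 4: the reserved neurons compute the target.}
For fixed $\Omega$ we have $|\mathcal P|=O(D/\Gamma)$, and each $o_j$ with $j\in\mathcal P$ has bounded second moment. Hence
\begin{equation}\label{eq:pool}
\|W_UO_{\mathcal P}\|_{\mathrm{op}}=O_P(\Gamma^{-1/2}),\qquad \frac\Gamma D\sum_{j\in\mathcal P}|o_j|=O_P(1).
\end{equation}
An error of norm $O_P(1/\Gamma)$ in the argument of $\sigma$ thus changes $\Gamma W_UO_{\mathcal P}\sigma$ by $o_P(1)$. This covers the remainder in \eqref{eq:dv} and the effect of $\theta$ on $v$, $W$ and $b$. The effect of $\theta$ on $W_UO_{\mathcal P}$ is $O(1/\Gamma)$, and it multiplies $\Gamma\Delta\sigma=O_P(\Gamma s)$, so it also contributes $o_P(1)$. Up to $o_P(1)$, the reserved neurons therefore contribute
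\begin{equation}\label{eq:sum}
\frac\Gamma D\sum_{j\in\mathcal P}o_j\Big[\phi\big(\pi_j(x)+\ip{w_j}{J(x)Bt}\big)-\phi(\pi_j(x))\Big]
\end{equation}
to $\Gamma W_U^\theta\Delta y$.

Condition on $x$ and on the variables in \eqref{eq:match}. The vector $w_j-\eta g_j$ is then fixed. With probability tending to one it has norm $O(\sqrt D)$ for all $j$, so its inner product with any column of $J(x)B$ is $O(s)$ in root mean square. The same holds for the inner product of $\eta g_j$ with the part of $J(x)B$ that does not involve $g_j$. If $j\in S_q$, the remaining term is
\[
\frac1D\,g_j^\top J(x)J(x^{(l(q))})^\top g_j\,\ip{d_q}{t}.
\]
The quadratic form, divided by $D$, has mean $\kappa_{l(q)}(x)+O(\dim V/D)$ and variance $O(1/D)$. So the shift $\ip{w_j}{J(x)Bt}$ equals $\kappa_{l(q)}(x)\ip{d_q}{t}$ for $j\in S_q$ and zero for the other reserved neurons, with errors that are $o(1)$ in conditional mean square, uniformly in $t$. Since $\phi$ is Lipschitz, \eqref{eq:pool} shows that these errors change \eqref{eq:sum} by $o_P(1)$.

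For $j\in S_q$ we have $(\Gamma/D)o_j=(\gamma_q+O(1/\Omega)+o(1))/n$ and $\E|\pi_j-\pi_q^*|\le C/\Omega$. The remaining brackets in \eqref{eq:sum} are bounded independently of $\Omega$, because the shifts are. By \eqref{eq:target}, the sum \eqref{eq:sum} equals
\[
\frac{\Psi(x,t)}{\nu_0(x)}+O(\varepsilon')+O_P(1/\Omega)+o_P(1),
\]
where the constants in the two middle terms do not depend on $\Omega$.

\emph{Step 5: normalization.}
Let $\nu_1$ and $\nu_2$ be the normalization factors under $\theta$ before and after the patch. Both equal $\nu_0(x)+o_P(1)$. The output changes by $\nu_2\Gamma W_U^\theta\Delta y+(\nu_2/\nu_1-1)f_\theta(x)$. Lemma~\ref{lem:stable} gives $|f_\theta-f|\le CR$, so the second term is $o_P(1)$ by Assumption~\ref{ass:main}(a). Combining \eqref{eq:rest} with Step 4 proves (iii) for small $\varepsilon'$ and large $\Omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
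\begin{proof}
Fix a small $\varepsilon_1>0$. By decodability there is a matrix $A$, bounded uniformly in $D$, such that $|A^\top h(x)-c(x)|\le\varepsilon_1$ with probability at least $1-\varepsilon_1$. Apply Lemma~\ref{lem:steer} with accuracy $\varepsilon_1$ and $T=2\sup|c|+1$. Take $\Omega$ so large that also $\Omega^{-1/2}\|A\|_{\mathrm{op}}\le\varepsilon_1$. Define
\[
\tilde U=B/s+sA,\qquad S=(\tilde U^\top\tilde U)^{-1/2},\qquad U=\tilde US .
\]
On the event in (i), $S=I+O(\varepsilon_1)$ for large $D$, and $U$ has orthonormal columns. By (ii) and Lemma~\ref{lem:stable}, uniformly over $\Theta_R$,
\[
|B^\top h_\theta(x)|/s=O_P(D^{-1/2}+\Gamma^{-1})=o_P(s).
\]
Let $\X_0$ be the set of prompts for which the bound in (iii) holds and $|\tilde U^\top h_\theta(x)/s-c(x)|\le2\varepsilon_1$ for all $\theta\in\Theta_R$. For large $D$ its complement has expected measure at most $3\varepsilon_1$.

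For $x,x_1,\dots,x_k\in\X_0$, the patch adds $U\tau$ to the site, where
\[
\tau_i=\ip{u_i}{h_\theta(x_i)-h_\theta(x)}=s\big(c_i(x_i)-c_i(x)+O(\varepsilon_1)\big).
\]
Put $t=S\tau/s$. Then $U\tau=Bt+s^2At$ and $t_i=c_i(x_i)-c_i(x)+O(\varepsilon_1)$, so $t\in[-T,T]^k$. The map $F_\theta$ is $C\Gamma$-Lipschitz, so the term $s^2At$ changes the output by at most $C\Omega^{-1/2}\|A\|_{\mathrm{op}}\le C\varepsilon_1$. The term $Bt$ changes it by $\Psi(x,t)$, up to $\varepsilon_1$. Uniform continuity of $\Psi$ gives the stated bound for small $\varepsilon_1$.

By Markov's inequality, the probability that (i) fails or $\mu(\X_0)<1-\varepsilon$ is at most $\varepsilon_1+3\varepsilon_1/\varepsilon+o(1)$. As $\varepsilon_1$ is arbitrary, suitable $U$ and $\X_0$ exist with probability tending to one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vacuous}}
\begin{proof}
\emph{Decodability.} In this paragraph the notation refers to the MLP in Assumption~\ref{ass:front}. By Lemma~\ref{lem:approx} with $k=0$, a continuous $c$ is uniformly close to a sum $\sum_q\gamma_q\phi(\pi_q^*)$. Apply Lemma~\ref{lem:match} with $o_q^*=0$ and small $\delta$. Let $S_q$ be the set of all neurons in $\mathcal G$ that meet the first condition in \eqref{eq:match}. These sets are independent of $G'$, and each has at least $pm/4$ elements with probability tending to one. Put
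\[
\psi=\sum_q\frac{\sqrt D\,\gamma_q}{|S_q|}\mathbf 1_{S_q},\qquad a=G'\psi/\eta .
\]
Both vectors are bounded with probability tending to one; set $a=0$ otherwise. With $\zeta=\sigma(Wv+b)$, the site is $h=z_0+\bar O\zeta+\eta G'\zeta$. Since $G'$ is independent of $\psi$, $\zeta$ and $z_0$,
\[
\ip{a}{h}=\ip{\psi}{\zeta}+O_P(D^{-1/2})=\sum_q\frac{\gamma_q}{|S_q|}\sum_{j\in S_q}\phi(\pi_j)+O_P(D^{-1/2}).
\]
By Lemma~\ref{lem:match} this equals $\sum_q\gamma_q\phi(\pi_q^*)+O_P(\delta)+o_P(1)$. Hence $c$ is linearly decodable.

\emph{Arbitrary tables.} By Lusin's theorem we may assume that each $E_I$ is continuous. Partition $\X$ into finitely many Borel cells of diameter at most $\delta$. Choose nonempty compact subsets $\mathcal K_1,\dots,\mathcal K_n$ of distinct cells with total measure at least $1-\delta$, and points $z_a\in\mathcal K_a$. By Tietze's theorem there is a continuous $c$ equal to $a$ on $\mathcal K_a$.

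Set $\Psi(x,0)=0$ for all $x$. For $x\in\mathcal K_a$ and a nonzero $t\in\{1-a,\dots,n-a\}^k$ with support $I$, set
\[
\Psi(x,t)=E_I\big(x,(z_{a+t_i})_{i\in I}\big).
\]
This defines a continuous function on a closed set. Extend it to $\X\times\R^k$, and apply Theorem~\ref{thm:main} with $c_1=\dots=c_k=c$ and accuracy $\delta$.

Suppose all the prompts lie in $\X_0\cap\bigcup_a\mathcal K_a$ and no patched source shares the cell of the base. Then the effect of the patch equals $E_I(x,x_I)$, up to $\delta$ and the modulus of continuity of $E_I$. The probability that a source differs from the base but shares its cell is at most $k\Pr(0<|x-x'|\le\delta)$, which tends to zero with $\delta$. This proves the displayed bound.

For target labels, take $E_I$ to be a large constant times the one-hot vector of the target. It dominates $f_\theta(x)$, which is bounded in probability uniformly over $\Theta_R$.
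\end{proof}

\subsection{Proof of Theorem~\ref{thm:tilt}}
\begin{proof}
Apply Lemma~\ref{lem:steer} to the network with prompt $(x,t)$ and the target $((x,t),t')\mapsto\Psi(x,t')$. Its unpatched output at $t=t(x,x')$ is $T_{P_0}(x,x')$. By (iii) with $t'=t$, the output at the state $h(x)+(U_0+B)t$ is close to $T_{P_0}(x,x')+\Psi(x,t)$.

Let $P$ project onto the columns of $U=U_0+B$. By (i), $\|P-P_0\|_{\mathrm{op}}\le Cs\le\Gamma^{-1/2}$ for large $\Omega$. Since $s/\sqrt D=o(s^2)$, parts (i) and (ii) give
\[
U^\top U=I+O(s^2),\qquad U^\top(h(x')-h(x))=t+o_P(s^2),
\]
outside an event of arbitrarily small probability. Therefore $P(h(x')-h(x))=(U_0+B)t+O(s^2)$, with a constant independent of $\Omega$. The remainder changes the output by at most $C\Gamma s^2=C\Omega^{-1/2}$. Take $\Omega$ large and conclude by Markov's inequality, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:icl}}
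\begin{proof}
The maps $\hat\beta$ and $\alpha$ are continuous, so they are decodable by Theorem~\ref{thm:vacuous}. Apply Theorem~\ref{thm:main} with accuracy $\varepsilon/2$, once with $c=\hat\beta$ and $\Psi(x,t)=\ip{t}{z_\star}$, and once with $c=\alpha$ and $\Psi(x,t)=\ip{t}{Y}$. This gives the formulas for $T_P^\theta$ and $T_Q^\theta$. Next,
\[
h_\theta(x)+(I-P)(h_\theta(x')-h_\theta(x))=h_\theta(x')+P(h_\theta(x)-h_\theta(x')).
\]
The output depends only on the site, so $T^\theta_{I-P}(x,x')=T^\theta_P(x',x)$, and likewise for $Q$.

A uniformly random subspace of fixed rank is spanned by a fresh matrix $N$ with $\mathcal N(0,1/D)$ entries. Its patch has the form $Nt$ with $|t|=O_P(D^{-1/2})$. For any given $\theta\in\Theta_R$, apply \eqref{eq:gauss} and Lemma~\ref{lem:stable} to the network with parameters $\theta$, taking $\rho=0$. This gives $\Gamma W_U^\theta\Delta y=O_P(\Gamma/D)$. The normalization is handled as in Step 5 of Lemma~\ref{lem:steer}.
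\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}
\begin{proof}
Write $\tilde O(a)$ for a quantity bounded by $(CrL/\delta)^Ca$ with probability at least $1-\delta$. Put $\mu_2=\E\phi''(\xi)$ and
\[
B=\frac1{\mu_2D}\sum_{j=1}^D o_j\,w_jw_j^\top H .
\]
Let $b$ be a column of $B$ and $e$ the corresponding column of $H$. The $o_j$ are independent and centered, so Gaussian moment bounds give, for every fixed unit vector $u$ and every $j$,
\begin{equation}\label{eq:moments}
\E|b|^2\le CL^2,\qquad \E\ip{b}{u}^2\le CL^2/D,\qquad \E\ip{w_j}{b}^4\le CL^4 .
\end{equation}
At $h=h(x)$,
\[
\frac{\ip{\nabla F(h)}{b}}{\sqrt D}=\ip{w_0}{b}+\frac1{\mu_2D^2}\sum_{i,j}o_io_j\,\phi'(\ip{w_i}{h})\ip{w_i}{w_j}\ip{w_j}{e}.
\]
The terms with $i\ne j$ have total mean square at most $CL^2/D$. In the diagonal terms, replacing $|w_j|^2$ by $D$ costs $\tilde O(D^{-1/2})$. What remains is an average of i.i.d.\ terms whose mean is $\ip{h}{e}$, by Gaussian integration by parts. Thus
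\begin{equation}\label{eq:grad}
D^{-1/2}B^\top\nabla F(h)=z_\star+\tilde O(D^{-1/2}).
\end{equation}

Let $N\in\R^{D\times r}$ have fresh $\mathcal N(0,1/D)$ entries, and let $P$ project onto the columns of
\[
U=N+D^{-1/6}B+D^{-1/3}A .
\]
By \eqref{eq:moments}, $U^\top U=I+\tilde O(D^{-1/6})$ and $U^\top(h(x')-h(x))=D^{-1/3}(\hat\beta'-\hat\beta)+\tilde O(D^{-1/2})$. Under the stated lower bound on $D$, the patch therefore adds
\[
D^{-1/3}Nt+D^{-1/2}Bt+D^{-2/3}At,\qquad t=\hat\beta'-\hat\beta+\tilde O(D^{-1/6}).
\]
The Lipschitz constant of $F$ is $\tilde O(\sqrt D)$, so the third term contributes $\tilde O(D^{-1/6})$. Let $\zeta$ be the sum of the first two terms. By \eqref{eq:moments}, its Taylor remainder is at most
\[
\frac C{\sqrt D}\sum_j|o_j|\ip{w_j}{\zeta}^2=\tilde O(D^{1/2-2/3})=\tilde O(D^{-1/6}).
\]
Since $N$ is independent of $\nabla F(h)$, the linear response to the first term is $\tilde O(D^{-1/3})$. By \eqref{eq:grad}, the linear response to the second is $\ip{t}{z_\star}+\tilde O(D^{-1/2})$. The total error is $\tilde O(D^{-1/6})$, which proves the claim.
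\end{proof}

\subsection{Proof of Proposition~\ref{prop:ident}}
\begin{proof}
Put $e=Ph-\bar h$. The two patched states differ by $e(x')-e(x)$, whose mean square is $2\delta(P)^2$. Both states are bounded, and $F$ is $C\Gamma$-Lipschitz on bounded sets by Lemma~\ref{lem:stable}. This gives the inequality.

The components $(I-P)h(x)$ and $Ph(x')$ of the patched state are independent. If this state has the law of $h$, then $(I-P)h$ is independent of $Ph$, and hence of $c$. Since $Ph$ is a function of $c$, we get $\bar h=Ph+(I-P)\E h$. So $e$ is constant and $\delta(P)=0$.
\end{proof}

\end{document}
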